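# Local linear regression for functional data is distribution-free at almost every point for one index, but not for two

Claude

*Autonomous unpublished manuscript*

**Abstract:** For bounded responses, the Nadaraya–Watson estimator converges almost completely at almost every point, whatever the law of a finite-dimensional covariate. We determine when this remains true for local linear smoothing with a projection semi-metric built on $q$ indices. We treat two unmodified estimators, which regress either on the signed coordinates or on the distance to the target. For $q=1$ and independent data, both converge almost completely at almost every point when $h_n\to0$ and $nh_n/\log n\to\infty$. No condition is placed on the design or on the regularity of the regression function. A power upper bound on the small-ball probability extends this to quasi-associated data and to $k$-nearest neighbor ($k$NN) bandwidths with polylogarithmic $k$. For every $q\ge2$, both estimators can diverge almost surely at almost every point, even with noiseless observations of a continuous function.

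**Keywords:** functional data; local linear estimation; distribution-free consistency; almost complete convergence; quasi-association; $k$NN method

**Mathematics Subject Classification:** 62G08, 62G20, 62R10

## 1. Introduction

Kernel smoothing of functional data often measures proximity through a few projections of the curves. For the local constant estimator, the law of these projections is irrelevant to consistency. Following Devroye [2], Greblicki, Krzyżak and Pawlak [3] proved this for independent data in $\mathbb R^q$ with bounded responses. If $h_n\to0$ and $nh_n^q/\log n\to\infty$, the estimator converges completely at almost every point, for every distribution.

To our knowledge, no such theorem is available for local linear smoothing, whose weights are signed and need not have bounded absolute sum. The known distribution-free results concern integrated error and change the estimator. Stone [4] trims the weights, and Kohler [5] constrains the coefficients. Without such changes, universal consistency in mean square fails already on the line [6, Chapter 5].

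Pointwise and uniform results restrict the design instead. They assume a density [7], a design that fills an interval [8], or small-ball and local moment conditions [9, 10]. Schafgans and Zinde-Walsh [11] allow singular designs for the local constant estimator and note that their approach would need stronger assumptions for the local linear one.

Our question comes from Bouabsa and Aljeddani [1], who study local linear estimation under quasi-association. Their theory uses one signed projection, with conditions on its local centering, its local second moment and its joint small-ball probabilities. Their experiments replace the signed projection by the unsigned distance, and also use semi-metrics with three or five principal components. Regression on the distance is a different estimator. It was proposed as *local radial regression* by Cao, Okuno, Nakagawa and Shimodaira [12], who analyze a version of it under a smooth positive density.

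We ask whether the design conditions are needed at typical points, and whether either substitution affects the answer. It turns out that the sign does not matter, while the number of indices does.

- With one index, both estimators satisfy the theorem of [3] under the same bandwidth condition, and do so uniformly in the bandwidth (Theorem 3.1). That theorem and Theorem 4.1 also treat quasi-associated data and $k$NN bandwidths.
- With two or more indices, both estimators can diverge at almost every point (Theorem 5.1).

The positive result rests on a differentiation property of arbitrary measures on the line (Lemma 3.4). We prove it by the classical almost-orthogonality method of Littlewood–Paley theory. The closest analytic result we know is the matrix-weighted Doob inequality [13, 14], which controls population least squares fits on nested partitions. It holds in every dimension, so it cannot decide our question. Our counterexamples make one fluctuation act at many scales, an idea also present in [15].

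Section 2 fixes the setting. Sections 3 and 4 treat one index with fixed and $k$NN bandwidths. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Notation and assumptions

### 2.1. Almost complete convergence and small-ball functions

We write $V_n\to0$ a.co. (almost completely) if $\sum_n\mathbb P(|V_n|>\varepsilon)<\infty$ for every $\varepsilon>0$, using outer probability if necessary.

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix orthonormal directions $\theta_1,\dots,\theta_q$. For a target $x\in\mathcal H$, put
$$Z_i=(\langle\theta_l,X_i\rangle)_{l\le q},\qquad z=(\langle\theta_l,x\rangle)_{l\le q},\qquad U_i=Z_i-z .$$
Let $(Z,Y)$ be a generic observation, $\mu$ the law of $Z$, and $m(z)=\mathbb E(Y\mid Z=z)$. We write
$$\mu(f)=\int f\,d\mu,\qquad P_n(fY^j)=\frac1n\sum_{i\le n}f(Z_i)Y_i^j\quad(j=0,1).$$

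Besides the small-ball function $G_z(h)=\mu\{y:|y-z|\le h\}$, we need the mass left in a ball after removing one shell:
$$\lambda_z(h)=\inf_{r>0}\mu\{y:\ |y-z|\le h,\ |y-z|\notin(r/2,3r/2)\}.$$
This function is nondecreasing in $h$ and at most $G_z(h)$.

Dyadic intervals are half-open. The length of $Q$ is $|Q|$, and $LQ$ is the concentric interval of length $L|Q|$. The constant $C$ may change from line to line.

### 2.2. The two estimators

The estimators $\widehat r_n^{\,\rm LL}(x;h)$ and $\widehat r_n^{\,\rm rad}(x;h)$ are the intercepts $a$ obtained by minimizing, respectively,
$$\sum_{i\le n}(Y_i-a-\langle b,U_i\rangle)^2K(|U_i|/h)\quad\text{and}\quad\sum_{i\le n}(Y_i-a-b|U_i|)^2K(|U_i|/h).$$
An estimator is *defined* when all minimizers have the same intercept. In the positive results, an undefined value counts as an infinite error. The counterexamples use only defined values.

### 2.3. Assumptions

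**(H1) Kernel.** The function $K:[0,\infty)\to[0,1]$ is Lipschitz and nonincreasing, with $K(0)=1$ and $K=0$ on $[1,\infty)$. We fix $u_0\in(0,1)$ with $K(u_0)\ge1/2$.

**(H2) Response.** $|Y|\le1$.

We use one of two dependence conditions, each with its own sequence $\tau_n$.

**(D0) Independence.** The observations are independent, and $\tau_n=(\log n)/n$.

**(D1) Exponential quasi-association bound.** Put $\xi_i=(Z_i,Y_i)$. There are $C,a>0$ such that, for $i_1<\dots<i_p$, $r\ge1$ and bounded Lipschitz $f,g$,
$$|\operatorname{Cov}(f(\xi_{i_1},\dots,\xi_{i_p}),g(\xi_{i_p+r}))|\le C\,p\operatorname{Lip}(f)\operatorname{Lip}(g)\,e^{-ar}.$$
Lipschitz constants refer to the $\ell^1$ metric, and $\tau_n=(\log n)^2/n$.

The next condition is used only under (D1) and for $k$NN bandwidths.

**(P) Power bound at $z$.** $G_z(h)=O(h^\kappa)$ as $h\downarrow0$, for some $\kappa>0$.

**Commentary on the assumptions.**

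- (D1) holds for sequences that are quasi-associated in the sense of [16] and have exponentially decaying covariances.
- Inequality (2.1) of [1] allows interlaced index sets and has no cardinality factor. Read literally, together with the decay assumed there, it forces (D0). Indeed, apply it to the sums of $N$ widely spaced translates of $f(\xi_1,\dots,\xi_p)$ and of $g(\xi_{p+1})$. The Lipschitz constants do not grow, so $N|\operatorname{Cov}(f,g)|$ stays bounded as $N\to\infty$. This is why we use (D1).
- (P) follows from assumption (H2′) of [1]. That assumption gives $\mathbb E(U^2\mathbf 1_{|U|\le h})\ge c_Uh^2G_z(h)$, hence $G_z(h\sqrt{c_U/2})\le(1-c_U/2)G_z(h)$.

## 3. Main result for one index and fixed bandwidths

**Theorem 3.1.** *Let $q=1$. Assume* (H1), (H2) *and either* (D0) *or* (D1)*, and let $\widehat r_n$ be either estimator. The following holds for $\mu$-almost every $z$ under* (D0)*, and for $\mu$-almost every $z$ satisfying* (P) *under* (D1)*. If $b_n\to0$, $T_n\to\infty$ and*
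$$\mathcal B_n=\{0<h\le b_n:\ \lambda_z(u_0h)\ge T_n\tau_n\},$$
*then*
$$\sup_{h\in\mathcal B_n}|\widehat r_n(x;h)-m(z)|\to0\quad\text{a.co.}\tag{3.1}$$
*In particular, if $a_n/\tau_n\to\infty$, then*
$$\sup_{a_n\le h\le b_n}|\widehat r_n(x;h)-m(z)|\to0\quad\text{a.co.}\tag{3.2}$$

*Proof.* We use Lemmas 3.1–3.4, proved below. Fix $z$ at which Lemmas 3.2 and 3.4 apply and
$$\int_{|y-z|\le h}|m-m(z)|\,d\mu=o(G_z(h)).\tag{3.3}$$
Property (3.3) holds almost everywhere by the Lebesgue–Besicovitch differentiation theorem [17, Chapter 2]. By Lemma 3.2(i), (3.2) follows from (3.1).

Put $\phi(y)=y-z$ for $\widehat r_n^{\,\rm LL}$ and $\phi(y)=|y-z|$ for $\widehat r_n^{\,\rm rad}$. Fix $0<\varepsilon\le1/4$ and $R=1+1/\varepsilon$. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be linear in between. For $h>0$ and $c\ne0$, with $c>0$ in the radial case, define
$$w(y)=K\Big(\frac{|y-z|}h\Big),\qquad \ell(y)=1-\frac{\phi(y)}c,\qquad v(y)=w(y)\,\chi\Big(\frac{|y-z|}{R|c|}\Big).\tag{3.4}$$
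When (P) is assumed, put $\rho_n=n^{-1/\kappa}$.

**Step 1: A deviation event.** Lemma 3.1 gives events $\Omega_n$ with $\sum_n\mathbb P(\Omega_n^c)<\infty$ on which, for $j=0,1$,
$$|P_n(fY^j)-\mu(fm^j)|\le\varepsilon\mu(f)+C\tau_n,\qquad f\in\{w,\ w\min(\ell^2,1),\ v\ell^2\},\tag{3.5}$$
$$|P_n(v\ell Y^j)-\mu(v\ell m^j)|\le\varepsilon\mu(v\ell^2)+C\tau_n.\tag{3.6}$$
We used that the functions in (3.5) are nonnegative and uniformly bounded, and that $(v\ell)^2\le v\ell^2$. These bounds hold for all $h,c$ under (D0), and for $h,|c|\ge\rho_n/n$ under (D1). Since $\mathbf 1_{|U|\le t}\le2K(u_0|U|/t)$, we also have, for $t$ in the same range as $h$,
$$P_n(|U|\le t)\le4G_z(t/u_0)+C\tau_n.\tag{3.7}$$

From now on we work on $\Omega_n$, with $h\in\mathcal B_n$ and $n$ larger than a deterministic threshold. Under (D1), the inequality $G_z(h)\ge T_n\tau_n$ and (P) give $h>\rho_n$.

**Step 2: The local average.** We have $\mu(w)\ge T_n\tau_n/2$, so (3.5) gives $P_nw\ge\mu(w)/2$. The function $w$ is a mixture of indicators of balls centered at $z$. Hence (3.3) gives $\mu(w|m-m(z)|)\le\varepsilon\mu(w)$. By (3.5), the average $\bar Y=P_n(wY)/P_nw$ satisfies
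$$|\bar Y-m(z)|\le10\varepsilon.$$

Now take $c=P_n(w\phi)/P_nw$, so that $|c|\le h$. If $c=0$, the normal equations give $\widehat r_n=\bar Y$. Otherwise $P_n(w\ell)=0$, and
$$\widehat r_n(x;h)=\bar Y+\frac{P_n(w\ell Y)}{\sigma},\qquad\sigma=P_n(w\ell^2),\tag{3.8}$$
provided $\sigma>0$. Under (D1), we assume $|c|\ge\rho_n/n$ until Step 5.

**Step 3: The denominator.** If $|y-z|\notin(|c|/2,3|c|/2)$, then $|\ell(y)|\ge1/2$. Thus $\mu(w\min(\ell^2,1))\ge\lambda_z(u_0h)/8$, and (3.5) gives
$$\sigma\ge T_n\tau_n/16.$$
In particular, the terms $C\tau_n$ in (3.5) and (3.6) are at most $\varepsilon\sigma$.

**Step 4: The numerator.** Wherever $v\ne w$, we have $|\ell|\ge1/\varepsilon$. Therefore $P_n((w-v)|\ell|)\le\varepsilon\sigma$. Since $P_n(v\ell^2)\le\sigma$, (3.5) gives $\mu(v\ell^2)\le2\sigma$. Then (3.6) yields
$$|P_n(w\ell Y^j)-\mu(v\ell m^j)|\le4\varepsilon\sigma,\qquad j=0,1.$$
For $j=0$ this says $|\mu(v\ell)|\le4\varepsilon\sigma$. Lemma 3.4 now gives $|\mu(v\ell m)|\le6\varepsilon\sigma$, and the case $j=1$ gives $|P_n(w\ell Y)|\le10\varepsilon\sigma$. By (3.8), the total error is at most $20\varepsilon$.

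**Step 5: The case $0<|c|<\rho_n/n$ under (D1).** By (3.7) and (P), $P_n(|U|\le\rho_n)\le C\tau_n\le P_nw/2$. On $\{|U|>\rho_n\}$ we have $|\ell|\ge n-1$, so $\sigma\ge(n-1)^2P_nw/2$. By the Cauchy–Schwarz inequality, the last term of (3.8) has modulus at most $(P_nw/\sigma)^{1/2}\le2/(n-1)$. This completes the proof. ∎

**Remark 3.1.** Under (D0), the order $(\log n)/n$ cannot be lowered. Suppose $nh_n\le B\log n$ and $Z$ is uniform on an interval of length $4B$. Then the window is empty with probability at least $n^{-1/2-o(1)}$, which is not summable.

We now prove the four lemmas. The first is standard under (D0). Under (D1) it uses Newman's comparison of characteristic functions [18].

**Lemma 3.1.** *Fix $z$ and $A,\varepsilon>0$. Let $\psi$ be Lipschitz and constant on each of $(-\infty,-R']$ and $[R',\infty)$, where $R'\ge1$. Put $f_{h,c}(y)=K(|y-z|/h)\,\psi((y-z)/c)$. With probability at least $1-Cn^{-2}$,*
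$$|P_n(f_{h,c}Y^j)-\mu(f_{h,c}m^j)|\le\varepsilon\mu(f_{h,c}^2)+C\tau_n,\qquad j=0,1.$$
*This holds simultaneously for all $h>0$, $c\neq0$ under* (D0)*, and for all $h,|c|\ge n^{-A}$ under* (D1).

*Proof.* **Step 1: One function.** Let $F$ be a function of $\xi$ with $|F|\le B$. Under (D1), assume also $\operatorname{Lip}(F)\le Bn^A$. We claim that
$$\mathbb P\Big(|P_nF-\mathbb EF|>C\big(\sqrt{\tau_n\mathbb EF^2}+\tau_n\big)\Big)\le Cn^{-4}.\tag{3.9}$$
Under (D0) this is Bernstein's inequality.

Under (D1), split the indices into residue classes modulo $d=\lceil D\log n\rceil$. Let $S$ be the centered sum over one class, and $S^*$ the corresponding sum of independent copies. Removing the last factor repeatedly and using (D1), we get
$$|\mathbb Ee^{itS}-\mathbb Ee^{itS^*}|\le Cn^{2+2A}t^2e^{-ad}.$$
For $1\le s\le2Bn$, let $\Phi$ be the indicator of $\{s-\frac12\le|u|\le2Bn+\frac12\}$, convolved with a fixed smooth density supported in $[-\frac12,\frac12]$. Then $\int t^2|\widehat\Phi(t)|\,dt\le Cn$. Since $|S|\le 2Bn$, Fourier inversion gives
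$$\mathbb P(|S|\ge s)\le\mathbb P(|S^*|\ge s-1)+Cn^{3+2A}e^{-ad}.$$
Choose $D$ so that the last term is $O(n^{-5})$. Apply Bernstein's inequality to $S^*$ with $s=C(\sqrt{(n/d)\,\mathbb EF^2\log n}+\log n)$. Summing over the $d$ classes proves (3.9).

**Step 2: Uniformity.** By symmetry, take $c>0$. Put $\omega_s(y)=\min(|y-z|/s,1)$. Then
$$|f_{h,c}-f_{h',c'}|\le C\big(|\omega_h-\omega_{h'}|+|\omega_{R'c}-\omega_{R'c'}|\big).$$
The functions $\omega_s$ are monotone in $s$. So the range of $s$ splits into at most $n$ intervals, on each of which $\mu(\sup_s\omega_s-\inf_s\omega_s)\le1/n$.

Our family therefore splits into at most $n^2$ classes. Each class has a member $f_0$ and an envelope $E$ with $|f-f_0|\le E\le C$ throughout the class and $\mu(E)\le C/n$. Under (D1) we only use $s\ge n^{-A}$, so $f_0$ and $E$ are $Cn^A$-Lipschitz.

Apply (3.9) to all the functions $f_0$, $f_0Y$ and $E$. The deviation for $f$ exceeds that for $f_0$ by at most $P_nE+\mu(E)\le C\tau_n$. Also $\mu(f_0^2)\le2\mu(f^2)+C/n$. The arithmetic–geometric mean inequality finishes the proof. ∎

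The next lemma strengthens the fact, used in [2], that $\liminf_{h\downarrow0} G_z(h)/h>0$ almost everywhere.

**Lemma 3.2.** *Let $\mu$ be any probability measure on $\mathbb R$. For $\mu$-almost every $z$:*

(i) $\liminf_{h\downarrow0}\lambda_z(h)/h>0$;

(ii) *for all $L\ge1$ and $\beta>1$, we have $\lambda_z(h)\ge G_z(Lh)/(\log(1/h))^\beta$ for all small $h$.*

*Proof.* Both claims hold at atoms, since $\lambda_z(h)\ge\mu\{z\}$. For a dyadic interval $Q$, let $B(Q,t)$ be the set of non-atoms $z\in Q$ with $\lambda_z(|Q|)<t$.

**Step 1: $B(Q,t)$ has outer measure at most $16t$.** Let $F$ be the distribution function of $\mu$. Suppose that $z_1<\dots<z_9$ lie in $B(Q,t)$ and that $F(z_{l+1})-F(z_l)\ge t$ for each $l$. Choose $r_i$ witnessing $\lambda_{z_i}(|Q|)<t$. Every interval $(z_l,z_{l+1}]$ must then meet the shell $\{r_i/2<|y-z_i|<3r_i/2\}$.

For $2\le i\le7$, the choices $l=1,8,i$ give
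$$z_8-z_2<3r_i<6(z_{i+1}-z_i).$$
Summing over these six values of $i$ gives a contradiction. Hence $F(B(Q,t))$ is covered by eight intervals of length $2t$. The image under $F$ of the non-atomic part of $\mu$ is dominated by Lebesgue measure, which proves the bound.

**Step 2: Proof of (ii).** Take $1<\beta'<\beta$. For $|Q|=2^{-j}$, $j\ge1$, use $t=j^{-\beta'}\mu((4L+1)Q)$. These values of $t$ have a finite sum over all $Q$. By the Borel–Cantelli lemma, almost every $z$ lies in only finitely many of the sets $B(Q,t)$. So $\lambda_z(h)\ge j^{-\beta'}G_z(Lh)$ for $2^{-j}\le h<2^{1-j}$ and all large $j$. Countably many pairs $(L,\beta)$ suffice.

**Step 3: Proof of (i).** Fix $\delta>0$. Let $\mathcal J$ be the family of maximal dyadic intervals $J$ with $|J|\le1$ and $\mu(J)\le\delta|J|$. They are disjoint. Let $E_\delta$ be the complement of their union. For integers $N$ we have $\mu([-N,N)\setminus E_\delta)\le2N\delta$, so almost every point belongs to some $E_{1/k}$.

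Suppose $z\in E_\delta\cap B(Q,\delta h/8)$, where $h=|Q|\le1$. Whatever shell is removed from $[z-h,z+h]$, one of $[z,z+h/4]$ and $[z+3h/4,z+h]$ remains. Thus the ball contains a dyadic interval of length $h/8$ and mass less than $\delta h/8$. That interval lies in some $J\in\mathcal J$. Since $z\notin J$, an endpoint of $J$ is within distance $h$ of $z$. Moreover $h\le8|J|$.

A given $J$ arises in this way from at most six intervals $Q$ of each length, so these $Q$ have total length at most $96|J|$. Hence, in any bounded region, the intervals $Q$ with $E_\delta\cap B(Q,\delta|Q|/8)\ne\emptyset$ have finite total length. By Step 1 and the Borel–Cantelli lemma, almost every $z\in E_\delta$ satisfies $\lambda_z(2^{-j})\ge\delta2^{-j}/8$ for large $j$. Monotonicity of $\lambda_z$ gives (i). ∎

Call a function $g$ *$L$-adapted* to $Q$ if it vanishes outside $LQ$, satisfies $\operatorname{Lip}(g)\le L/|Q|$, and has $\mu(g)=0$.

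**Lemma 3.3.** *For $\mu$-almost every $z$, every $L\ge1$ and every $\delta>0$, the following holds for all sufficiently small dyadic $Q\ni z$. If $g$ is $L$-adapted to $Q$ and $y_0\in\mathbb R$, then*
$$|\mu(gm)|\le\delta\Big(\mu(Q)+\frac1{|Q|}\int|g(y)|\,|y-y_0|\,d\mu(y)\Big),\tag{3.10}$$
$$\mu(gm)^2\le\delta\,\mu(Q)\,\mu(|g|).\tag{3.11}$$

*Proof.* It suffices to treat countably many pairs $(L,\delta)$. By the Borel–Cantelli lemma, it is then enough to bound $\sum\mu(Q)$ uniformly over finite families of distinct intervals on which one of the inequalities fails.

Take any finite family, with adapted functions $g_Q$ and points $y_Q$. Put $N_Q=|Q|^{-1}\int|g_Q(y)||y-y_Q|\,d\mu$. For $|Q|\le|Q'|$, the zero mean of $g_Q$ gives
$$|\mu(g_Qg_{Q'})|=\big|\mu\big(g_Q\,(g_{Q'}-g_{Q'}(y_Q))\big)\big|\le L\frac{|Q|}{|Q'|}N_Q.\tag{3.12}$$
For a given $Q$, only $O(L)$ intervals $Q'$ of each length $|Q'|\ge|Q|$ satisfy $LQ\cap LQ'\neq\emptyset$. All other products vanish.

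**Step 1: Failure of (3.10).** By (3.12), $\|\sum\pm g_Q\|_{L^2(\mu)}^2\le C\sum N_Q$ for every choice of signs. Suppose each pair $(g_Q,y_Q)$ violates (3.10), and put $S=\sum(\mu(Q)+N_Q)$. With suitable signs,
$$\delta S\le\mu\Big(m\sum\pm g_Q\Big)\le C\sqrt S.$$
Thus $S\le C/\delta^2$.

**Step 2: Failure of (3.11).** Let $y_Q$ be the center of $Q$, so that $N_Q\le L\mu(|g_Q|)$. Since $|g_Q|\le L^2$, we also have $|\mu(g_Qg_{Q'})|\le L^2\int_{LQ}|g_{Q'}|\,d\mu$. The geometric mean of this bound and (3.12) gives, for real coefficients $a_Q$,
$$2|a_Qa_{Q'}\mu(g_Qg_{Q'})|\le L^2\Big(\frac{|Q|}{|Q'|}\Big)^{1/2}\Big(a_Q^2\mu(|g_Q|)+a_{Q'}^2\int_{LQ}|g_{Q'}|\,d\mu\Big).$$
Sum over the pairs with $|Q|\le|Q'|$ and $LQ\cap LQ'\ne\emptyset$. Intervals $LQ$ of equal length have bounded overlap, so
$$\Big\|\sum a_Qg_Q\Big\|_{L^2(\mu)}^2\le C\sum a_Q^2\mu(|g_Q|).$$
Suppose each $g_Q$ violates (3.11). Take $a_Q=\mu(g_Qm)/\mu(|g_Q|)$ and $S=\sum a_Q^2\mu(|g_Q|)$. Then $S=\mu(m\sum a_Qg_Q)\le C\sqrt S$, and therefore $\delta\sum\mu(Q)\le S\le C$. ∎

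**Lemma 3.4.** *For $\mu$-almost every $z$, every $R\ge1$ and every $\varepsilon>0$, there is $h_0>0$ such that the functions in* (3.4) *satisfy*
$$|\mu(v\ell m)|\le|\mu(v\ell)|+\varepsilon\,\mu(v\ell^2)\qquad\text{whenever }0<|c|\le h\le h_0.$$

The essential feature is the square on the right. The quantity $\mu(v\ell^2)$ can be far smaller than $\mu(v|\ell|)$.

*Proof.* Put $r=|c|$ and $s=\mu(v\ell^2)$. Let $Q\ni z$ be dyadic with $u_0r/4<|Q|\le u_0r/2$. On $Q$ we have $v\ge1/2$ and $\ell\ge1/2$, so $\mu(Q)\le8s$.

**Step 1: Splitting at the zeros of $\ell$.** In the signed case, put $v_1=v$, $v_2=0$ and $y_1=y_2=z+c$. In the radial case, let $\vartheta$ be $0$ to the left of $z-r/2$, $1$ to the right of $z+r/2$, and linear in between. Put $v_1=v\vartheta$, $v_2=v(1-\vartheta)$, $y_1=z+r$ and $y_2=z-r$. In both cases,
$$|y-y_i|\le3r|\ell(y)|\quad\text{wherever }v_i(y)>0.\tag{3.13}$$
Let $M_i=\mu(v_i)$, $A_i=\mu(v_i\ell)$ and $m_i=\mu(v_im)/M_i$. Pieces with $M_i=0$ contribute nothing and are omitted.

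**Step 2: Within one piece.** The function $g_i=v_i(\ell-A_i/M_i)$ is $L$-adapted to $Q$, with $L$ depending only on $K$, $u_0$ and $R$. By (3.13) and the Cauchy–Schwarz inequality,
$$\int|g_i||y-y_i|\,d\mu\le3r\mu(v_i\ell^2)\le3rs.$$
So (3.10) gives, for any $\delta>0$ and all small $h$,
$$|\mu(v_i\ell m)-A_im_i|\le\delta(8+12/u_0)s.$$

**Step 3: Between the pieces.** If there is only one piece, then $|A_im_i|\le|\mu(v\ell)|$. Otherwise label the pieces so that $M_2\le M_1$, and write
$$A_1m_1+A_2m_2=m_1\mu(v\ell)+A_2(m_2-m_1).$$
The function $g=v_2-(M_2/M_1)v_1$ is also adapted to $Q$. It satisfies $\mu(|g|)\le2M_2$ and $\mu(gm)=M_2(m_2-m_1)$. By (3.11), $M_2(m_2-m_1)^2\le16\delta s$. Since $A_2^2\le M_2s$, we obtain $|A_2(m_2-m_1)|\le4\sqrt\delta\,s$. Taking $\delta$ small proves the lemma. ∎

## 4. Consistency of the $k$NN estimators

Let $H_{n,k}(x)$ be the $k_n$-th smallest of $|U_1|,\dots,|U_n|$.

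**Theorem 4.1.** *Let $q=1$. Assume* (H1), (H2) *and either* (D0) *or* (D1)*. Suppose that $k_n/n\to0$ and that, for some $\eta>0$ and all large $n$,*
$$k_n\ge(\log n)^{2+\eta}\ \text{ under (D0)},\qquad k_n\ge(\log n)^{3+\eta}\ \text{ under (D1)}.$$
*Then, for $\mu$-almost every $z$ satisfying* (P)*, both estimators satisfy $\widehat r_n(x;H_{n,k}(x))\to m(z)$ a.co.*

*Proof.* Write $H=H_{n,k}(x)$ and $b_n=\sqrt{k_n/n}$. In both cases $k_n/n\ge\tau_n(\log n)^{1+\eta}$. Work on the event $\Omega_n$ from the proof of Theorem 3.1, with $\varepsilon=1/4$ and $n$ large.

**Step 1: Location of the radius.** By (3.5) and Lemma 3.2(i),
$$P_n(|U|\le b_n)\ge\tfrac14\lambda_z(u_0b_n)-C\tau_n>k_n/n.$$
By (3.7) and (P), $P_n(|U|\le\rho_n)\le C\tau_n<k_n/n$. Thus $\rho_n<H\le b_n$.

**Step 2: The radius belongs to $\mathcal B_n$.** Taking $t=H$ in (3.7) gives $G_z(H/u_0)\ge k_n/(5n)$. Apply Lemma 3.2(ii) with $L=u_0^{-2}$ and $\beta=1+\eta/2$. Since $H>\rho_n$,
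$$\lambda_z(u_0H)\ge\frac{k_n}{Cn(\log n)^{1+\eta/2}}\ge\frac{(\log n)^{\eta/2}}{C}\,\tau_n.$$
So $H\in\mathcal B_n$ with $T_n=(\log n)^{\eta/2}/C$, and (3.1) applies. ∎

## 5. Divergence with two or more indices

**Theorem 5.1.** *Let $q\ge2$, assume* (H1)*, and let $(h_n)$ be any positive sequence tending to $0$. Let $\widehat r_n$ be either estimator. In the radial case, assume also $\gamma:=\inf_nh_{n+1}/h_n>0$.*

*Then there are a compactly supported law $\mu$ and a continuous function $m$, with $|m|\le1$, having the following property. For independent observations with $Y_i=m(Z_i)$, almost surely,*
$$\limsup_{n\to\infty}|\widehat r_n(x;h_n)|=\infty\qquad\text{for }\mu\text{-almost every }z.$$

*Proof.* It suffices to treat $q=2$. For larger $q$, we set the other coordinates equal to zero.

**Step 1: Common framework.** In both constructions, $Z$ is a series of planar random vectors. Each term takes finitely many values and carries a scale factor, and we fix the terms one after another. At any stage we may impose a positive upper bound on the *remaining size*, meaning the sum of the sup norms of the terms not yet fixed.

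We always require the remaining size to be less than one tenth of the least distance between distinct values of the current partial sum. Then $Z$ determines each of its terms continuously. The terms will determine the underlying discrete variables, and $Y$ will be a uniform limit of functions of finitely many of these. Hence $Y=m(Z)$ with $m$ continuous on the compact support, and $m$ extends to the plane by Tietze's theorem.

A *cell* is a part of the support on which the current partial sum is constant. Every sufficiently small bandwidth *isolates* the cells: a window centered in one cell meets no other.

We also use the following stability property. A weighted least squares fit with nonsingular normal equations depends continuously on the weighted moments.

**Step 2: The design for $\widehat r_n^{\,\rm LL}$.** Split the positive integers into consecutive blocks $I_k$ of size $16^k$, $k\ge1$. Put $p_j=16^{-k}$ for $j\in I_k$. Take independent random variables as follows.

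- The variables $t_k$ are uniform signs.
- The variables $\alpha_j$ and $\beta_j$ are Bernoulli with parameters $p_j$ and $\pi_j\in(0,p_j)$, standardized to mean $0$ and variance $1$.

Call $\alpha_j$ or $\beta_j$ *on* when it is positive, and *off* otherwise. The off values lie in $(-1,0)$.

For $k=1,2,\dots$ in turn, the terms of $Z$ are
$$\big(s_j(\alpha_j+\beta_j),\,0\big)\quad(j\in I_k),\qquad\text{followed by}\qquad\Big(0,\ \eta_k\big(t_k+\textstyle\sum_{j\in I_k}\beta_j\big)\Big).$$
Since $\pi_j<p_j<1/2$, the sum $\alpha_j+\beta_j$ determines both summands. Put $Y=\sum_k2^{-k}t_k$.

Fix $j\in I_k$ and a cell of the terms preceding the one with scale $s_j$. On this cell, put $u=\alpha_j+\beta_j$ and $u'=t_k+\beta_j$. Their covariance matrix is $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and their covariances with $Y$ are $0$ and $2^{-k}$. The population regression of $Y$ on $(1,u,u')$ is therefore
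$$y_0+2^{-k}\,\frac{2u'-u}3=y_0+2^{-k}\,\frac{2t_k+\beta_j-\alpha_j}3,\qquad|y_0|\le1.\tag{5.1}$$
If $\alpha_j$ is on, then $\alpha_j\ge4^k-1$. If in addition $\beta_j$ is off, then (5.1) has modulus at least $2^k/3-2$.

**Step 3: Choice of parameters.** Put $n_0=1$. At stage $j$, make the following choices in order.

1. Choose $\pi_j<\min(p_j,2^{-j}/n_{j-1})$.
2. By stability, choose $\delta_j>0$ so that the fit (5.1) stays nonsingular and moves by at most $1$ under three simultaneous perturbations. The first and second moments of $(u,u',Y)$ may change by $\delta_j$. The sample and target values of $u,u'$ may change by $\delta_j$. The unit weights may be replaced by weights in $[1-\delta_j,1]$.
3. Choose $n_j>n_{j-1}$ so large that $h_{n_j}$ isolates the current cells and the following event has probability at least $1-2^{-j}$. Every cell contains some of the first $n_j$ observations, and their empirical moments are within $\delta_j$ of the conditional moments.
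4. Bound the remaining size so that $K(|y-y'|/h_{n_j})\ge1-\delta_j$ whenever $y,y'$ share a current cell. Then choose $s_j>0$, and bound the new remaining size by $\delta_js_j$.

At the end of block $k$, choose $\eta_k>0$ and bound the remaining size by $\eta_k\min_{j\in I_k}\delta_j$.

**Step 4: Divergence of $\widehat r_n^{\,\rm LL}$.** The probability that one of the first $n_j$ observations has some $\beta_l$ on, with $l>j$, is at most $n_j\sum_{l>j}\pi_l\le2^{-j}$. So almost surely, for all large $j$, there is no such observation and the event in item 3 holds. Also, for almost every target, $\beta_j$ is eventually off and $\alpha_j$ is on infinitely often, because $\sum\pi_j<\infty$ and $\sum p_j=\infty$.

Take a large $j\in I_k$ for which the target has $\alpha_j$ on. The window contains exactly the observations in the target's cell. For these observations and for the target, the variables $\beta_l$ with $l<j$ agree, and those with $l>j$ are off. After a common translation, their coordinates are therefore $s_j(u+e)$ and $\eta_k(u'+e')$, with $|e|,|e'|\le\delta_j$.

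A linear fit with given weights is invariant under invertible affine changes of the regressors. By item 2,
$$|\widehat r_{n_j}^{\,\rm LL}(x;h_{n_j})|\ge2^k/3-3.$$
This proves the theorem for $\widehat r_n^{\,\rm LL}$.

**Step 5: A finite configuration for $\widehat r_n^{\,\rm rad}$.** Put $\Lambda=1+4/(u_0\gamma)\ge5$. For small $b>0$, let $J(b)=\lfloor\log_\Lambda(1/b)\rfloor$ and $r_i=\Lambda^i$. Let $\zeta_\pm=(0,\pm1)$, and choose points $\zeta_i$, $1\le i\le J(b)$, with
$$|\zeta_i-\zeta_\pm|=r_i(1\mp b).$$
They exist because $br_i\le1\le r_i$. Let $\nu_b$ give mass $b^2$ to each $\zeta_i$ and split the rest equally between $\zeta_+$ and $\zeta_-$. Put $f(\zeta_\pm)=\pm1$ and $f(\zeta_i)=0$.

We claim that there is $b_0>0$ with the following property. If $b\le b_0$ and
$$2r_i/u_0\le h\le2r_i/(u_0\gamma),\tag{5.2}$$
then the population radial fit of $f$ at $\zeta_i$ is nonsingular and at least $1/(7b)$.

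For $l>i$ we have $|\zeta_l-\zeta_i|\ge(\Lambda-1)r_i\ge2h$, so $\zeta_l$ has zero weight. Use the equivalent regressor $t=1-|\zeta-\zeta_i|/r_i$. It equals $1$ at $\zeta_i$ and $\pm b$ at $\zeta_\pm$, and $|t|\le b+\Lambda^{l-i}$ at $\zeta_l$ for $l<i$. All these points have kernel weights in $[1/2,1]$, and the weights at $\zeta_\pm$ differ by $O(b)$.

Write $[g]$ for the kernel-weighted integral of $g$ under $\nu_b$. Uniformly in $i$ and $h$, as $b\to0$,
$$[1]\ge\tfrac13,\qquad[f]=O(b),\qquad[t]=O(b^2),\qquad[tf]\ge(\tfrac12-o(1))\,b,\qquad[t^2]\le3b^2.$$
The weighted variance of $t$ is positive, and the fitted slope is at least $(\frac16-o(1))/b$. Evaluating the fitted line at $t=1$ proves the claim.

**Step 6: The response for $\widehat r_n^{\,\rm rad}$.** Put $b_j=1/(\sqrt j\log j)$ and $a_j=b_j(\log j)^{1/4}$. Then
$$\sum_ja_j^2<\infty,\qquad\sum_jJ(b_j)\,b_j^2=\infty.\tag{5.3}$$
Choose $j_1<j_2<\cdots$ with $b_{j_1}\le b_0$ and $\sum_{j\ge j_k}a_j^2\le32^{-k}$. Let $V_j\sim\nu_{b_j}$, $j\ge j_1$, be independent. For $j_k\le j<j_{k+1}$, let $\iota_j$ be the indicator that $|\sum_{l=j_k}^{p}a_lf(V_l)|<4^{-k}$ for all $j_k\le p<j$. Set
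$$Y=\sum_ja_j\iota_jf(V_j),\qquad Z=\sum_js_jV_j.$$

Partial sums within block $k$ have modulus at most $2\cdot4^{-k}$. So the first series converges uniformly, and $|Y|\le1$. Its partial sums form a martingale. By Kolmogorov's inequality, block $k$ contains an index with $\iota_j=0$ with probability at most $2^{-k}$. Thus $\iota_j=1$ eventually, almost surely.

**Step 7: Divergence of $\widehat r_n^{\,\rm rad}$.** Consider a cell of the terms before $s_jV_j$ on which $\iota_j=1$. There, the conditional mean of $Y$ given $V_j$ is $y_0+a_jf(V_j)$, with $|y_0|\le1$. By Step 5, the corresponding fit at $\zeta_i$ under (5.2) is at least $(\log j)^{1/4}/7-1$.

By stability and compactness in $(h,y_0)$, there is $\delta_j>0$ with the following property. The fit stays nonsingular and moves by at most $1$ when the frequencies of the values of $V_j$, the mean responses at these values, and the sample and target positions all change by at most $\delta_j$.

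By the strong law, choose $N_j\ge j$ so that, with probability at least $1-2^{-j}$, these frequencies and means are within $\delta_j$ of their limits in every cell and for all $n\ge N_j$. This choice does not involve the scales.

Since $h_{n+1}\ge\gamma h_n$, every interval $[\gamma t,t]$ with $t$ small enough contains some $h_n$ with $n\ge N_j$. So we can choose $s_j$ so small that, for each $i\le J(b_j)$, some such $h_n$ isolates the cells and $h=h_n/s_j$ satisfies (5.2). Finally, bound the remaining size by $\delta_js_j$.

Almost surely, the sampling events hold for all large $j$. By (5.3), almost every target has $\iota_j=1$ and $V_j\in\{\zeta_1,\dots,\zeta_{J(b_j)}\}$ for infinitely many $j$. For each such large $j$, there is $n\ge j$ with
$$\widehat r_n^{\,\rm rad}(x;h_n)\ge(\log j)^{1/4}/7-2.$$
This completes the proof. ∎

**Remark 5.1.** Take $X=Z^{(1)}\theta_1+Z^{(2)}\theta_2$. Once the sample affinely spans this plane, the first two empirical principal components form an orthonormal basis of it. Theorem 5.1 therefore also applies to the data-driven principal component semi-metric of [1], for every $q\ge2$.

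## 6. Discussion and conclusions

For independent data with bounded responses, unmodified local linear smoothing converges almost completely at almost every point, for every distribution, exactly when there is one index. The same holds for regression on the distance. The single-index restriction is thus essential, while centering, non-degeneracy and smoothness assumptions are not needed for consistency at typical points.

The geometric reason is inequality (3.13). On the line, the centered regressor vanishes at one or two points, so a nearly degenerate design must cluster near those points. In the plane it can spread along a line or a circle, and one fluctuation of $m$ can be extrapolated at many scales.

Under quasi-association, (P) is the only design condition, and $k_n\ge(\log n)^{3+\eta}$ replaces the polynomial growth required in [1]. Our conclusion is consistency at almost every point, whereas [1] states rates at a prescribed point under smoothness assumptions. The positive results assume a fixed direction, a Lipschitz kernel and a bounded response. We do not claim that the logarithmic exponents under (D1), or those in Theorem 4.1, are optimal.
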